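# Constant-Factor Wasserstein Coresets and Uniform Capacitated k-Means via Forest Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein coreset summarizes a dataset by $B$ weighted points. The weights are usually required to be equal or, more generally, to obey a common upper bound. For every fixed integer $p\ge1$, we give a deterministic polynomial-time algorithm that respects both the budget and the weight bound exactly, and whose $p$-Wasserstein error is within a constant factor of the optimum. The constant is very large, but it depends only on $p$. The guarantee holds for every finite dataset in every metric space, and the coreset can be taken to be a subset of the data. The case $p=2$ gives a constant-factor approximation for $k$-means with hard uniform capacities, for every $k$ and with no constraint violation.

## 1 Introduction

Storing, labeling and training on a large dataset are expensive, and a coreset reduces these costs by replacing the data with a few representatives. When the downstream task is unknown, the Wasserstein distance $W_p$ is a natural measure of quality, because it controls the integration error of all Lipschitz functions at once (Claici et al., 2018).

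To fix the framework, let $\xi=\frac1n\sum_i\delta_{x_i}$ be the empirical measure of a dataset in a metric space $(\mathcal X,d)$. For a budget $B$ and a weight cap $\omega\in[1/B,1]$, define
$$\Delta_{B,\omega}=\Big\{\sum_{j=1}^B b_j\delta_{y_j}:\ y_j\in\mathcal X,\ 0\le b_j\le\omega,\ \sum_j b_j=1\Big\}.$$
We write $\Delta_{B,\omega}(\mathcal Y)$ when the $y_j$ must be distinct entries of a candidate list $\mathcal Y$. The goal is to minimize $W_p(\xi,\nu)$ over these sets. The choice $\omega=1$ is ordinary quantization, and $\omega=1/B$ is the Wasserstein coreset problem of Yin et al. (2025). The choice $\omega=u/n$ is clustering with capacity $u$, called capacitated $k$-median for $p=1$ and capacitated $k$-means for $p=2$.

Earlier methods fall into three classes. The first consists of *descent methods*. Yin et al. (2025) descend on a Sinkhorn approximation of the objective. Their theory addresses the consistency of global minimizers and the stationarity of the iterates, but it does not compare the computed coreset with the best one. They also raise the question of coresets drawn from the original data. Mérigot et al. (2021) bound the error of Lloyd-type iterations for densities in fixed dimension, given a well-separated initialization.

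The second class *relaxes a constraint*. For capacitated $k$-median, constant factors are known with enlarged capacities (Charikar et al., 2002; Demirci & Li, 2016) or with $(1+\varepsilon)B$ centers (Li, 2017). The recent algorithms of Dai & Li (2026), and those of Cheng et al. (2026) for general powers in low dimension, also use such relaxations.

The third class *keeps both constraints and pays elsewhere*. Tree embeddings give the factor $O(\log B)$ for $p=1$ (see Adamczyk et al., 2019). Constant factors for $p=1,2$ are available in time exponential in $B$ (Adamczyk et al., 2019; Xu et al., 2019; Cohen-Addad & Li, 2019). These papers state the polynomial-time question as open, and we know of no published solution in general metrics.

This paper answers the question for uniform capacities. The contributions are:

(i) We give a constant-factor algorithm for every $B$, every $\omega$ and every fixed integer $p$, including uniform capacitated $k$-means.

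(ii) We introduce a local search whose state contains a forest along which transport is free. It approximates a signed integer transport problem within an absolute constant.

(iii) We reduce every power $p$ to that problem without using an extra center.

Section 2 fixes notation. The method has two layers: Section 3 states the main theorem and describes the outer reduction, and Section 4 describes the inner local search. Section 5 gives its convergence guarantees, and Section 6 discusses limitations. Constants and proofs are in the appendix.

## 2 Background

Let $(V,d)$ be a metric space with $N$ points, and identify vectors in $\mathbb R^V$ with signed measures. Closed balls are written $\mathbb B(v,t)$.

A *flow* $\sigma$ is a finite family of arcs $(u,v)$, $u\ne v$, with nonnegative weights. Its cost is $|\sigma|=\sum \mathrm{wt}\cdot d(u,v)$, and its divergence is $\partial\sigma=\sum\mathrm{wt}\cdot(\delta_u-\delta_v)$. The flow $-\sigma$ has all arcs reversed. For $r(V)=0$, set $\|r\|=\min\{|\sigma|:\partial\sigma=r\}$. An optimal flow can be chosen with its support in a forest, and with integer weights if $r$ is integer.

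For a forest $H$ on $V$, let $\ell(H)$ be its length. Isolated points count as components. A vector is *$H$-balanced* if it sums to zero on each component. Contracting the components gives a multigraph $V/H$, with shortest-path metric $d_H$ and norm $\|\cdot\|_H$. Thus $\|r\|_H$ is the least cost of a flow $\sigma$ for which $r-\partial\sigma$ is $H$-balanced. Edges and arcs of $(V/H,d_H)$ are realized in $V$ by shortest paths. Edges that would create a cycle in a forest are omitted.

We use two published tools. First, a shortest edge set with a prescribed even set of odd-degree vertices, called a *join*, can be computed in polynomial time (Edmonds & Johnson, 1973). The second is prize-collecting clustering.

**Proposition 2.1** (Bateni et al., 2011, Section 3). *Given budgets $\phi_v\ge0$, one can compute in polynomial time a forest $Z$ with $\ell(Z)\le2\phi(V)$ and the following property. For every connected graph $G$ on a subset of $V$, some component $Q$ of $Z$ satisfies $\phi(V(G)\setminus Q)\le\ell(G)$.*

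The *$A$-enlargement* $\bar H$ of $H$ is obtained by applying this proposition in $V/H$, with budget $A\ell(X)$ for each component $X$, and adding the result to $H$. Hence $\ell(\bar H\setminus H)\le2A\ell(H)$.

**Lemma 1.** *Let $Q$ be a tree, $t>0$, and $h\ge1$ an integer.*

*(a) Cut a nonnegative measure on $Q$ into consecutive blocks of mass at most $t$, in depth-first order. Moving each block to its first vertex costs at most $2t\ell(Q)$ in total.*

*(b) If $r$ is supported on $Q$ and $r(Q)=0$, one can compute $y\in t\mathbb Z^Q$ with $\|r-y\|\le t\ell(Q)$.*

*(c) One can mark vertices so that each piece obtained by cutting $Q$ at the marks touches one or two marks, and at most $9h$ pieces touch two. Each piece is a single edge between two marks or has length at most $2\ell(Q)/h$.*

## 3 Wasserstein Coresets via Signed Transport

**Theorem 3.1.** *For each integer $p\ge1$ there are a constant $C_p$ and a deterministic polynomial-time algorithm with the following guarantee. The input consists of the data, a list $\mathcal Y$ of at least $B$ candidates, their rational pairwise distances, and a rational $\omega\in[1/B,1]$. The output $\hat\nu\in\Delta_{B,\omega}(\mathcal Y)$ satisfies*
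$$W_p(\xi,\hat\nu)\le C_p\min_{\nu\in\Delta_{B,\omega}(\mathcal Y)}W_p(\xi,\nu).$$
*If $\mathcal Y$ is the dataset, the minimum may be replaced by the infimum over all of $\Delta_{B,\omega}$.*

Euclidean data of any dimension are covered by rounding distances up to a fine grid, at the cost of a constant factor.

**Corollary 3.2.** *In the setting of Theorem 3.1, the following hold.*

*(a) Clustering with cost $d^p$, at most $B$ centers and a hard uniform capacity has a polynomial-time $C_p^p$-approximation.*

*(b) For $B\le n$, one can select $B$ data points whose uniform measure $\hat\nu$ is within a factor $C_p$ of the best equal-weight coreset in $\mathcal X$.*

*(c) Let $S_\lambda$ be the transport cost of the entropic plan with cost $d^p$ and regularization $1/\lambda$. For all $\lambda>0$, the measure in (b) satisfies $S_\lambda(\xi,\hat\nu)\le C_p^p\inf_{\nu\in\Delta_{B,1/B}}S_\lambda(\xi,\nu)+\lambda^{-1}\log B$.*

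We measure mass in units of the cap, so that each center has capacity one. Given $\mu\ge0$ on $V$ and an integer $k\ge\mu(V)$, the inner problem is
$$\Phi^*=\min_{z\in\mathbb Z^V,\ z(V)=k}\Phi(z),\qquad \Phi(z)=\min_{s\ge0}\|\mu+s-z\|. \tag{1}$$
Here $z_v$ counts the centers at $v$ and is allowed to be negative. The *slack* $s$ is unused capacity, of total mass $k-\mu(V)$.

Algorithm 1 solves (1) in the shortest-path metric generated by $d^p$. For $p>1$ this can underestimate the true cost, since a chain of short moves is realizable only if there is mass to displace, or spare capacity, along it. The reduction therefore holds back $m-1$ centers and uses them to repair the regions where this fails.

---

**Algorithm 1** Coreset selection (the steps are detailed in Appendix B.7)

1. Set $\mu=\xi/\omega$.
2. **For** each dyadic guess $\Theta$ of the optimal cost and each $m\ge1$ with $B-m+1\ge1/\omega$:
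   - Move $\mu$ to a separated set $V$ of data points (Step 2).
   - Run Algorithm 2 with $k=B-m+1$ in the shortest-path metric of $d^p$ on $V$ (Step 3).
   - Add centers in depleted regions (Step 4).
   - Convert the signed solution into an assignment (Step 5).
3. Keep the cheapest assignment that has at most $B$ centers.
4. Move its centers to distinct candidates (Step 6), and **return** the resulting measure.

---

## 4 Local Search with a Free Forest

### 4.1 Issues of Swap Moves

The classical analysis of swaps reroutes the clients of a closed center to other open centers (Arya et al., 2004; Gupta & Tangwongsan, 2008). With capacities, those centers may be full, and an improvement may require many simultaneous changes. We therefore let the algorithm pay once for a forest, which then carries any amount of mass.

### 4.2 Two Subroutines

The first subroutine finds one forest that competes with every other forest in replacing parts of a given flow.

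**Theorem 4.1.** *For each $\varepsilon>0$ there is $C_F\ge1$ with the following property. From a flow $\sigma$ one can compute in polynomial time a forest $F$ with $\ell(F)\le C_F|\sigma|$. Let $K$ be any forest, and let $\tau=\tau'+\tau''$ be any flow such that $\partial\tau$ is $K$-balanced and $\tau'$ is a subflow of $-\sigma$. Then*
$$\|\partial\tau\|_F\le\varepsilon\big(\ell(K)+|\tau|\big)+20|\tau''|.$$

The second subroutine rounds a vector at a small fraction of the cost in Lemma 1(b), provided a good rounding exists.

**Theorem 4.2.** *For each $\varepsilon>0$ there is $C_R\ge1$ with the following property. If $V$ has a spanning tree of length $\Lambda$ and $r(V)=0$, one can compute in polynomial time a zero-sum $y\in\mathbb Z^V$ such that*
$$\|r-y\|\le\varepsilon\Lambda+C_R\|r-w\|\quad\text{for all zero-sum }w\in\mathbb Z^V.$$

### 4.3 The Potential and the Moves

The absolute constants $M,L,A,\varepsilon_1,\theta_1,c_0$, and the accuracies of the two subroutines, are fixed in Appendix A. A *state* is a pair $(H,z)$, where $H$ is a forest and $z\in\mathbb Z^V$ has sum $k$. Its potential is
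$$\Psi(H,z)=\ell(H)+M\Phi_H(z),\qquad \Phi_H(z)=\min_{s\ge0}\|\mu+s-z\|_H .$$
Let $s$ and $\sigma$ be an optimal slack and transport plan in $V/H$. With $\sigma$ realized in $V$, the vector $r=\mu+s-z-\partial\sigma$ is $H$-balanced. Let $\bar H$ be the $A$-enlargement of $H$.

A *closing* is a flow with divergence $\delta_u-s'$, where $0\le s'\le s$. It allows one center to be removed at $u$. *Greedy closing* repeatedly takes a cheapest closing, routed along shortest paths, and subtracts $s'$ from the slack.

There are four kinds of move.

**Swap.** Replace $z$ by $z+\delta_o-\delta_u$.

**Buy.** Add to $H$ the forest of Theorem 4.1 for $\sigma$ in $V/H$.

**Release.** Choose a component $Q$ of $\bar H$, and a difference $\hat h$ of two probability measures on $Q$ whose masses are multiples of $\varepsilon_1$. Round $r|_Q+\hat h$ to $y$ by Theorem 4.2 on $Q$. Move to $(H\setminus Q,\,z+y)$.

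**Trim.** Choose a component $Q$ of $\bar H$, a vertex $v_0\in Q$ and an integer $1\le j\le k$.

1. In $V/(H\cup Q)$, perform $j$ greedy closings for the slack $s+\theta_1\delta_{v_0}$, if possible. Subtract the removed centers from $z$, subtract the used slack from $s$, and add the flows to $\sigma$. Call the results $z_1,s_1,\sigma_1$, and put $r_1=\mu+s_1-z_1-\partial\sigma_1$.
2. Cut $Q$ by Lemma 1(c) with $h=Lj$. Distribute the pieces in a fixed way into $9L$ groups, each containing at most $j$ pieces that touch two marks. Choose a group $P$, and let $I$ be its unmarked vertices.
3. Round $r_1|_Q$ by Theorem 4.2 in the space $Q$ with $Q\setminus I$ collapsed to a point. Let $y$ be the restriction of the output to $I$. Let $g$ be a cheapest flow within $Q$ such that $r_2=r_1-y-\partial g$ vanishes on $I$.
4. Put $H'=(H\cup Q)\setminus P$. The set $Q\setminus I$ splits into at most $j+1$ components $Q_i$, and $\sum_ir_2(Q_i)=-y(I)$. So there is an integer vector $y'$ on $Q\setminus I$ with $y'(Q_i)\ge r_2(Q_i)$ and total $j-y(I)$. Move to $(H',\,z_1+y+y')$.

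---

**Algorithm 2** Forest local search

1. Start from $H=\emptyset$ and $z=k\delta_v$ for any $v$.
2. **While** $\Psi>0$ and some move multiplies $\Psi$ by at most $1-c_0/(k+N)$:
   - Make the move.
   - Adjust $z$, without increasing $\Psi$, so that $\sum_v|z_v|\le k+2N$ (Appendix B.6).
3. Round $r$ to an integer vector $y$ on each component of $H$ by Lemma 1(b), and **return** $z+y$.

---

## 5 Convergence Analysis

Each term of the potential can be decreased when it is too large. The constants in this section are absolute.

**Theorem 5.1.** *There is $C_1$ such that, if $\Phi_H(z)>C_1\Phi^*$ and $\sum_v|z_v|\le k+2N$, then a swap or a buy lowers $\Psi$ by at least $\Phi_H(z)/(10(k+N))$.*

**Theorem 5.2.** *There is $C_2$ such that, if $\ell(H)>C_2(\Phi_H(z)+\Phi^*)$, then a release or a trim lowers $\Psi$ by at least $\ell(H)/(72LN)$.*

Together they bound the potential of every state at which the search can stop.

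**Theorem 5.3.** *For rational $\mu$ and $d$, Algorithm 2 runs in time polynomial in $k$ and the input size. Its output satisfies $\Phi(z)\le C\Phi^*$.*

## 6 Discussion

Requiring equal weights, and requiring the representatives to be actual observations, are both compatible with a constant-factor guarantee in polynomial time. No assumption on the dimension or the distribution of the data is needed.

The result concerns computational complexity. The constants and the degree of the running time are far too large for practical use, and we report no experiments. It does not certify the output of gradient descent on the Sinkhorn loss. The proof also uses that all centers have the same cap, so it does not cover center-dependent capacities.

# Appendix

## A Choice of constants

The constants are chosen in the following order.

1. Put $\theta_0=10^{-4}$. Use Theorem 4.1 with $\varepsilon=\theta_0/4$, and put $M=4800C_F/\theta_0$.
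2. Use Theorem 4.2 with $\varepsilon=1/(8M)$.
3. Choose integers $1/\varepsilon_1\ge72MC_R$ and $L\ge6464MC_R$.
4. Put $\theta_1=1/(72LM)\le\theta_0$ and $A=1/(72L)$.

The constant $c_0$ is determined in B.6. The letter $C$ denotes a constant that may change between occurrences. It is absolute, except in B.7, where it may depend on $p$.

## B Proofs of theorems

### B.1 Technical Lemmas

**Proof of Lemma 1.** (a) The depth-first order is a path of length at most $2\ell(Q)$, and the blocks occupy edge-disjoint stretches of it.

(b) Starting at the leaves, pass each remainder modulo $t$ to the parent.

(c) Cut an Euler tour greedily into at most $4h+1$ segments, each a single edge or of length at most $\ell(Q)/h$. Mark their endpoints and the branch vertices of the subtree that these endpoints span. There are at most $8h+2$ marks. Each piece touches at most two marks, and at most $8h+1$ pieces touch two. The tour passes through a piece at most twice, each time within one segment. If the piece has an unmarked vertex, each passage has at least two edges, which gives the length bound. ∎

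The *metric graph* of $V$ has a segment of length $d(u,v)$ for each pair $u,v$.

**Lemma 2.** *Let $Z$ be as in Proposition 2.1. Let $G$ be a connected subset of the metric graph, of length at most $\Lambda$. Suppose each vertex $v\in S$ satisfies $d(v,G)\le\min(\Lambda,\phi_v/8)$. Then $\phi(S\setminus Q)\le8\Lambda$ for some component $Q$ of $Z$.*

*Proof.* Otherwise, greedy balancing splits the components into two classes, each holding more than $4\Lambda$ of the budget of $S$. In each class take a minimal subset of $S$ with budget above $4\Lambda$. Its distances to $G$ sum to at most $4\Lambda/8+\Lambda$. Both subsets therefore lie in a connected graph of length at most $4\Lambda$. Every component of $Z$ misses one of the two subsets, which contradicts Proposition 2.1. ∎

**Lemma 3.** *Let $\bar K$ be the $A$-enlargement of a forest $K$, for any $A>0$.*

*(a) Every simple path or cycle $\gamma$ in $V/K$ visits a component $Q(\gamma)$ of $\bar K$ such that the components of $K$ visited outside $Q(\gamma)$ have total length at most $|\gamma|/A$.*

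*(b) Suppose $\partial\tau$ is $K$-balanced. After adding arcs of cost at most $|\tau|/A$, each within a component of $K$, the flow $\tau$ becomes a sum of weighted walks, each with both ends in one component of $\bar K$. In particular, $\sum_Q\|(\partial\tau)|_Q\|\le(1+2/A)|\tau|$, where $Q$ ranges over the components of $\bar K$.*

*Proof.* Part (a) is Proposition 2.1. For (b), decompose $\tau$ into simple cycles of $V/K$, allowing loops. In each component that a cycle $\gamma$ visits outside $Q(\gamma)$, join its arrival vertex to its departure vertex. ∎

**Lemma 4.** *For every flow $\tau$ and $\theta>0$ there are a forest $K$ and a splitting $\tau=\tau^0+\tau^1$ into subflows such that:*

*(a) $\partial\tau^0$ is $K$-balanced and $\theta\ell(K)\le|\tau^0|$.*

*(b) Any family of weighted directed paths or cycles of $V/K$ that fits within $\tau^1$, and has all its ends in a nonempty set $X$ of components, has total weight at most $\theta(|X|-1)$. In particular, $\tau^1$ is acyclic in $V/K$.*

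*Proof.* Maximize $|\tau^0|-\theta\ell(K)$ subject to $\partial\tau^0$ being $K$-balanced. The maximum is nonnegative, which gives (a).

Suppose (b) fails, and take $X$ minimal. If $|X|=1$, moving the family into $\tau^0$ improves the objective. Otherwise, by minimality, every partition of $X$ into $q\ge2$ parts is crossed by weight greater than $\theta(q-1)$.

Let $q(t)$ be the number of classes into which the paths of length at most $t$ join $X$. Kruskal's algorithm connects $X$ by paths of total length
$$\int_0^\infty(q(t)-1)\,dt<\theta^{-1}\sum_\gamma\mathrm{wt}(\gamma)|\gamma|.$$
Adding these paths to $K$, and moving the family into $\tau^0$, again improves the objective. ∎

**Lemma 5.** *Let $\theta\le\theta_0$ and $\partial\tau=w+a-s$, where $w$ is integer, $w(V)\ge0$ and $a,s\ge0$. Take $K,\tau^0,\tau^1$ from Lemma 4. There are multisets $U$ of sources and $O$ of sinks, and a family $\Gamma$ of weighted walks, such that:*

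*(a) $|U|-|O|=w(V)$, and $|O|$ is at most $a(V)$ plus the total weight of $\tau$.*

*(b) The starts of the walks are distributed as $\sum_U\delta_u+a$, and their ends as $\sum_O\delta_o+s$.*

*(c) The walks consist of $\tau^1$ and new arcs of cost at most $6\ell(K)$. Hence $|\Gamma|\le6|\tau|/\theta$.*

*(d) If $\pi(u,o)$ is the weight of the walks from $u$ to $o$, then $\sum_{u,o\in Y}\pi(u,o)\le\theta(|Y|-1)$ for every nonempty $Y\subseteq U\sqcup O$.*

*Proof.* Consider a component $X$ of $K$. Its inflow measure is $a$ plus the heads of the arcs of $\tau^1$. Its outflow measure is $s$ plus their tails. Outflow exceeds inflow by $w(X)$.

Cut both measures into unit blocks and a remainder of mass less than one, in depth-first order. Send each unit inflow block to a new sink at its first vertex. Supply each unit outflow block from a new source at its first vertex. The two remainders have equal mass, so send one to the other. By Lemma 1(a), all this costs at most $6\ell(X)$.

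Since $\tau^1$ is acyclic in $V/K$, following the mass gives the walks. A walk from a source to a sink uses at least one arc of $\tau^1$, so Lemma 4(b) gives (d). ∎

A walk is *grounded* if it ends in $s$. Let $\Gamma_u$ be the walks from the source $u$. Call $u$ *light* if $\sum_o\pi(u,o)\le1/10$, and *heavy* otherwise. For light $u$, let $\rho_u$ be the weighted mean length of its grounded walks.

To *drain* mass from a sink $o$ through a light source $u$, send it to $u$ and then proportionally along the grounded walks of $u$. This costs $\hat d(o,u)=d(o,u)+\rho_u$ per unit, and up to $9/10$ fits in the slack at the ends of those walks.

Let $q(o)$ be a light source minimizing $\hat d(o,\cdot)$. Since $\hat d(o,q(o))\le d(o,u)+\rho_u$, every light $u$ and every $O'\subseteq O$ satisfy
$$\sum_{o\in O'}\pi(u,o)\,\hat d(o,q(o))\le\text{cost of the walks of }\Gamma_u\text{ that are grounded or end in }O'. \tag{2}$$

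**Lemma 6.** *Each sink $o$ can be given a light owner $\mathrm{own}(o)$, a light partner $u(o)$ and a number $e_o\ge0$ such that:*

*(a) $\hat d(o,\mathrm{own}(o))\le\hat d(o,q(o))+e_o$, and $\sum_oe_o\le240|\Gamma|$.*

*(b) $u(o)$ owns no sink other than $o$, and each source is the partner of at most four sinks.*

*(c) At least $w(V)$ light sources own no sink.*

*Proof.* By Lemma 5(d) and Hall's theorem, each $\pi(u,o)$ can be split between its two ends so that every source and sink is charged at most $\theta$. A heavy source then has weight at least $1/20$ charged to sinks.

Multiply these weights by $80$. Each heavy source receives at least four, and each sink gives at most one. By integrality of bipartite assignment, the heavy sources $u$ have disjoint groups of four sinks $o$, with $\sum d(u,o)\le80|\Gamma|$. In particular, light sources exist whenever $O\neq\emptyset$.

In each group choose a leader $o_1$ minimizing $\hat d(o,q(o))$. Let $q(o_1)$ own the group, and put $e_o=d(o,o_1)$. Every other sink is owned by $q(o)$ and has $e_o=0$. The triangle inequality gives (a).

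Suppose owner $i$ has $n_i$ sinks, including $g_i\le n_i/4$ groups. The number of light sources that own nothing is
$$w(V)+\sum_i(n_i-1-g_i)\ \ge\ w(V)+\sum_{i:\,n_i\ge2}n_i/4.$$
This proves (c). If $n_i=1$, the owner is the partner of its sink. Distribute the other sinks among the light sources that own nothing, at most four to each. ∎

For light $u$, put $c(u)=2|\Gamma_u|+\sum_o\pi(u,o)e_o$. By (2), this bounds the cost of following $\Gamma_u$ and draining everything that reaches a sink through the owner of that sink. Moreover,
$$\sum_uc(u)\le242|\Gamma|. \tag{3}$$

**Lemma 7.** *If $\partial\tau=w+a-s$ as in Lemma 5, with $w(V)=j\ge1$, then the first $\lceil j/2\rceil$ greedy closings for $s$ exist and cost at most $C|\tau|$ in total.*

*Proof.* Use $\theta=\theta_0$. Each light source $u$ that owns nothing gives a closing of cost at most $c(u)$. By Lemma 6(c) and (3), the cheapest closing costs at most $C|\tau|/j$.

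Subtracting this closing from $\tau$ restores the hypothesis, with $j-1$ and the updated slack. The cost of the flow grows by a factor at most $1+C/j$. Over $\lceil j/2\rceil$ steps, the product of these factors is at most $e^{2C}$. ∎

**Lemma 8.** *Suppose $\mu_v\ge1/2$ for all $v\in V$, and $\mu-\partial g$ is integer. One can compute an integer vector $z\ge0$ and a transport plan from $\mu$ to $z$ whose $d^p$-cost is at most $3^p$ times the $d^p$-cost of $g$.*

*Proof.* Without increasing its cost, make the support of $g$ a forest, and then reduce its values modulo one. Root each tree. Let $g_v\in[-\frac12,\frac12]$ be the signed flow from $v$ to its parent, along an edge of length $d_v$.

Working downward, we choose new values $g'_v$, with $g'=0$ at the roots. Given $g'_v$, we require $z_v=\mu_v-g'_v+\sum_cg'_c$, summed over the children $c$, to be at least one if $g'_v<0$, and at least zero otherwise.

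Start with $g'_c=g_c$. Let $q$ be the integer shortfall, and let $D=\sum_{g_c<0}|g_c|$. Since $\mu_v\ge\frac12$ and $g'_v\le1$, we have $q\le D+\frac12$. So $q\le2D$ whenever $q\ge1$, and at least $2D$ children have $g_c<0$. Add one to the flow of the nearest $q$ of them. This costs at most $2\sum_c|g_c|d_c^p$, so the total cost at most triples.

We now route the mass. A vertex with $g'_v>0$ exports its own mass first. It needs at most $\frac12$ more, and it receives at least the missing amount from its children because $z_v\ge0$. The children also export their own mass first, so the missing amount can be taken from mass that started at a child. Mass sent down to a child $c$ can stay there, because $z_c\ge1$.

Thus every particle crosses at most three edges. Convexity of $t^p$ loses a further factor $3^{p-1}$. ∎

### B.2 Proof of Theorem 4.1

*Construction.* Fix a small $\kappa\le1/16$. Let $\mathfrak m$ be arc length on the metric graph, weighted by $\sigma$. Its total mass is $|\sigma|$. Let $d_{\min}$ and $d_{\max}$ be the extreme positive distances.

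Run through the dyadic radii $\rho\in[d_{\min}/4,d_{\max}]$ in increasing order. While some ball $\mathbb B(c,\rho)$ with $c\in V$ has unclaimed mass at least $\kappa\rho$, create a *seed* $(c,\rho)$. The seed claims all unclaimed points of the ball. It adds $\kappa^{-2}$ times their mass, which is at least $\rho/\kappa$, to $\phi_c$.

Apply Proposition 2.1 to obtain $F_1$. Apply it again in $V/F_1$, with the summed budgets, to obtain $F\supseteq F_1$. Then $\ell(F)\le4|\sigma|/\kappa^2$.

*Exceptional sets.* Apply Lemma 3(b) with a large parameter $A'$. In the resulting walks, call the arcs of $\tau'$ *old* and all others *new*. Fix a component $T$ of $\bar K$, of length $\Lambda>0$.

Call a component $P$ of $F_1$ *near* if $d(P,T)\le\min(\Lambda,\phi(P)/8)$. By Lemma 2 in $V/F_1$, there is a component $Q$ of $F$ such that the near components outside $Q$ have total budget at most $8\Lambda$. The set $E_1$ claimed by their seeds satisfies $\mathfrak m(E_1)\le8\kappa^2\Lambda$.

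For each vertex $u\in T$, put $t(u)=\min(d(u,Q),\Lambda)/10$. Let $E_2$ consist of the points that, for some such $u$ with $t(u)>0$, lie in $\mathbb B(u,t(u))$ and are not claimed by a seed of radius at most $8t(u)$.

To bound $\mathfrak m(E_2)$, scan these vertices by increasing $t$. Select each remaining vertex $u$, and discard all vertices within $2t(u)$ of it. The function $t$ is $\frac1{10}$-Lipschitz. So the points of $E_2$ due to $u$ and the vertices it discards lie in $\mathbb B(u,4t(u))$, and they are unclaimed after the round with $\rho\in(4t(u),8t(u)]$. Their mass is at most $8\kappa t(u)$.

The selected balls $\mathbb B(u,t(u)/2)$ are disjoint, and each contains length at least $t(u)/2$ of $T$. Hence the selected vertices have $\sum t(u)\le2\Lambda$, and $\mathfrak m(E_2)\le16\kappa\Lambda$.

*One walk.* Let $\gamma$ have ends $u,v\in T$. Put $s_u=\min(d(u,v),t(u))$, and define $s_v$ in the same way. Going either directly or through $Q$ shows that
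$$d_F(u,v)\le10(s_u+s_v).$$

Suppose $s_u>0$. Let $\gamma_0$ be the part of $\gamma$ from $u$ until it first reaches distance $s_u$. A point of $\gamma_0\setminus(E_1\cup E_2)$ is claimed by a seed $(c,\rho)$ with $\rho\le8t(u)$. Then $d(c,u)\le\rho+s_u\le9t(u)$, so $c\notin Q$.

The component $P$ of $F_1$ containing $c$ is therefore not near. This gives $16\rho\le\phi(P)<8(\rho+s_u)$, so $\rho<s_u$ and $\phi(P)<16s_u$.

Apply Lemma 2 to $F_1$ and $\gamma_0$. All such seeds together have budget at most $8|\gamma_0|+16s_u\le24|\gamma|$, so their radii sum to at most $24\kappa|\gamma|$. The 1-Lipschitz function $d(u,\cdot)$ maps $\gamma_0$ onto $[0,s_u]$. Hence
$$s_u\le48\kappa|\gamma|+(\text{new length of }\gamma)+(\text{old length of }\gamma\text{ in }E_1\cup E_2).$$

*Summation.* Sum over both ends, all walks and all $T$, and pay for the arcs added by Lemma 3:
$$\|\partial\tau\|_F\le\frac{|\tau|}{A'}+20\Big[48\kappa\Big(1+\frac1{A'}\Big)|\tau|+|\tau''|+\frac{|\tau|}{A'}+24\kappa(1+2A')\ell(K)\Big].$$
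Choose $A'$ large and then $\kappa$ small. ∎

### B.3 Proof of Theorem 4.2

We first show that a zero-sum $y\in\mathbb Z^V$ can be rounded to $y'\in4\mathbb Z^V$ with
$$\|y-y'\|\le2\|y-w\|\quad\text{for all zero-sum }w\in4\mathbb Z^V. \tag{4}$$
In this proof, flows are signed functions on oriented edges.

Let $J$ be a shortest join for the odd entries of $y$, and let $h$ be a flow with values $\pm1$ on $J$. Let $J'$ be a shortest join for the odd entries of $(y-\partial h)/2$, where the edges of $J$ are given length zero. Obtain $h'$ from $h$ by reversing the sign on $J\cap J'$ and placing the value $2$ on $J'\setminus J$. Then $y'=y-\partial h'\in4\mathbb Z^V$, and $|h'|=\ell(J)+2\ell(J'\setminus J)$.

Let $g$ be an optimal integer flow for $y-w$, and let $J^*$ be its set of odd edges. Then $\ell(J)\le\ell(J^*)\le|g|$. Orient the even-degree graph $J\triangle J^*$ as a circulation $c$.

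Both $g+c$ and $g-c$ are odd exactly on $J$. Outside $J$, their average cost is at most $|g|$, because $|a+1|+|a-1|=2|a|$ for odd $a$. For either sign, the odd edges of $(g\pm c-h)/2$ form a join that competes with $J'$. Thus $\ell(J'\setminus J)\le|g|/2$, which proves (4).

Now round $r$ to $4^{-t}\mathbb Z^V$ by Lemma 1(b), and apply rescaled versions of (4) $t$ times. Each application at most triples the distance to $w$. The final vector satisfies
$$\|y-w\|\le3^t\big(\|r-w\|+4^{-t}\Lambda\big).$$
Take $(3/4)^t\le\varepsilon$ and $C_R=3^t+1$. ∎

### B.4 Proof of Theorem 5.1

Work in $(V/H,d_H)$, and put $R=\Phi_H(z)$. Let $z^*,s^*,\sigma^*$ be the image of an optimal solution of (1), with $\sigma^*$ a transport plan. By the adjustment in B.6, we may assume $\sum|z^*_v|\le k+2N$. The flow $\tau=\sigma^*-\sigma$ satisfies
$$\partial\tau=(z-z^*)+s^*-s.$$
Apply Lemmas 4–6 with $\theta=\theta_0$. Then $|O|\le5(k+N)$.

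Call the arcs of $-\sigma$ *old* and all others *new*. Adding old arcs to $\sigma$ cancels flow and lowers its cost.

*Case 1: $|\tau^0|\ge\theta_0R/600$.* After cancellation, $\sigma+\tau^0$ costs at most $R-|\tau^0|+2\Phi^*$. Theorem 4.1 and Lemma 4(a) give $\|\partial\tau^0\|_F\le|\tau^0|/2+20\Phi^*$. For large $C_1$, buying $F$ therefore lowers the transport cost by at least $\theta_0R/2400$. By the choice of $M$, the potential drops by at least $2C_FR-C_FR\ge R$.

*Case 2: $|\tau^0|<\theta_0R/600$.* For large $C_1$, the old and new costs of $\Gamma$ satisfy $\mathrm{old}(\Gamma)\ge0.99R$ and $\mathrm{new}(\Gamma)\le R/50$.

Adding a grounded walk to $\sigma$ only relocates slack. By optimality of $\sigma$, its new length is at least its old length.

For a sink $o$, consider the swap $z+\delta_o-\delta_u$ with $u=u(o)$. Add to $\sigma$ all walks that end at $o$ or start at $u$. Drain the mass that $u$ sends to each $o'\ne o$ through $q(o')$ if $q(o')\ne u$, and through $\mathrm{own}(o')\ne u$ otherwise. At most $1/10$ is drained, so the resulting flow is feasible.

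Lemma 5(d) gives $\pi(u,o')\le\theta_0$. By (2), the transport cost changes by at most
$$\sum_{\gamma\text{ ending at }o}\mathrm{wt}(\gamma)\big(\mathrm{new}(\gamma)-\mathrm{old}(\gamma)\big)+2\,\mathrm{new}(\Gamma_u)+\theta_0\sum_{o':\,q(o')=u}e_{o'}.$$

Sum over $o$, and add the nonnegative contributions of the grounded walks. By Lemma 6, the total is at most
$$9\,\mathrm{new}(\Gamma)-\mathrm{old}(\Gamma)+960\theta_0|\Gamma|\le-R/2.$$
So $O\neq\emptyset$, and some swap gains at least $R/(2|O|)$. ∎

### B.5 Proof of Theorem 5.2

Put $\eta=\Phi_H(z)+\Phi^*$. Let $z^*,s^*,\sigma^*$ be optimal for (1) in $V$. The flow $\tau=\sigma^*-\sigma$ has cost at most $\eta$, and
$$\partial\tau=r+(z-z^*)+s^*-s.$$
The vector $r$ vanishes in $V/H$. Apply Lemmas 4–6 there with $\theta=\theta_1$, so that $|\Gamma|\le C\eta$.

*Step 1: localization.* Realize each walk as a simple path in the multigraph $V/H$. Place each source and sink at a vertex of its component. Split the walks so that the remaining starts and ends are distributed on $V$ as $s^*$ and $s$.

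In each component that it visits, a walk *jumps* from an entry vertex to an exit vertex. Let $J$ be the flow of all jumps. Then $\partial\Gamma+\partial J-s^*+s$ is integer, so
$$\partial(\tau-\Gamma)=r+w_0+\partial J$$
for an integer vector $w_0$ with $\|w_0\|_H\le C\eta$. Subtract an optimal integer flow for $\|w_0\|_H$. This gives a flow of cost at most $C\eta$ and divergence $r+w+\partial J$, where $w$ is integer and $H$-balanced. By Lemma 3(b),
$$\sum_Q\|(r+w+\partial J)|_Q\|\le C\eta,$$
where $Q$ ranges over the components of $\bar H$.

Let $\Gamma_Q$ be the walks with $Q(\gamma)=Q$, in the sense of Lemma 3(a). Let $a_\gamma$ be the first entry of $\gamma$ into $Q$, and $b_\gamma$ its last exit. Put
$$h_Q=\sum_{\gamma\in\Gamma_Q}\mathrm{wt}(\gamma)(\delta_{a_\gamma}-\delta_{b_\gamma}).$$
The jumps of $\gamma$ outside $Q(\gamma)$ have length at most $|\gamma|/A$. Its jumps inside $Q(\gamma)$ are joined into a walk from $a_\gamma$ to $b_\gamma$ by portions of total length at most $(1+1/A)|\gamma|$. Hence
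$$\eta_Q:=\|r|_Q+w|_Q+h_Q\|\quad\text{satisfies}\quad\sum_Q\eta_Q\le C\eta. \tag{5}$$

Let $\alpha_Q$ be the weight of the grounded walks of $\Gamma_Q$, and $\beta_Q$ the weight of those that end at sinks.

*Step 2: release, when $\alpha_Q<1$ and $\beta_Q<\varepsilon_1$.* Let $h^\circ$ be the contribution of the grounded walks to $h_Q$. Then $\|h_Q-h^\circ\|\le\varepsilon_1\ell(Q)$. Pad the entry and exit measures of these walks to mass one at a common vertex, and apply Lemma 1(a). This gives an admissible $\hat h$ with $\|h^\circ-\hat h\|\le4\varepsilon_1\ell(Q)$.

By Theorem 4.2 and (5), the corresponding release has
$$\|r|_Q+h^\circ-y\|\le\Big(\frac1{8M}+9C_R\varepsilon_1\Big)\ell(Q)+C_R\eta_Q\le\frac{\ell(Q)}{4M}+C_R\eta_Q.$$

Add to $\sigma$ a flow attaining this norm, together with the tails of the grounded walks of $\Gamma_Q$ after $b_\gamma$. These tails use no edge of $Q$. The resulting flow is feasible for $(H\setminus Q,z+y)$, with slack moved from the end of each such walk to $a_\gamma$. The potential changes by at most
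$$\ell(Q\setminus H)-\tfrac34\ell(Q)+M\big(C_R\eta_Q+|\Gamma_Q|\big). \tag{6}$$

*Step 3: cheap closings for the other components.* We claim that each remaining $Q$ has an integer $j\ge1$ with $\alpha_Q+\beta_Q\le201j$ for which the closings of the trim move exist. Their costs $\zeta_Q$ satisfy $\sum_Q\zeta_Q\le C\eta$.

If $\alpha_Q\ge\max(1,\beta_Q)$, the grounded tails carry $\lfloor\alpha_Q\rfloor$ units from $Q$ into the slack. Lemma 7 gives the claim, with $\zeta_Q\le C|\Gamma_Q|$.

Otherwise $\beta_Q\ge\varepsilon_1$ and $\alpha_Q+\beta_Q\le2\beta_Q+1$. Let $\beta_Q(o)$ be the weight of $\Gamma_Q$ that ends at $o$, and put $c_Q(o)=d_H(o,Q)+c(u(o))$. Since $\sum_Q\beta_Q(o)=1$, Lemma 6(b) and (3) give
$$\sum_Q Z_Q\le C\eta,\qquad\text{where }Z_Q=\sum_o\beta_Q(o)c_Q(o).$$

Suppose first that $\beta_Q<100$. Choose $o$ with $c_Q(o)\le Z_Q/\varepsilon_1$, and follow the walks of $u(o)$. The mass reaching $o$ is at most $\theta_1$; send it to the extra slack at $v_0$. Drain the mass reaching other sinks through their owners. This is a closing of cost at most $c_Q(o)$, and we take $j=1$.

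Suppose next that $\beta_Q\ge100$. Let $O'$ be the $\lfloor\beta_Q\rfloor$ sinks with the smallest $c_Q$, so that $\sum_{O'}c_Q(o)\le Z_Q$. Their partners form a set $U'$ with $|U'|\ge|O'|/4$. Follow all walks from $U'$. At most $|U'|/10$ reaches sinks.

Send the mass reaching $O'$ on to $Q$. Send the mass reaching any other sink to its owner, which is not in $U'$ by Lemma 6(b). An owner receiving $t\le9/10$ drains it. At an owner receiving $t>9/10$, open $\lceil t\rceil\le2t$ centers. At $Q$, open the ceiling of the mass received.

The net number of centers removed is at least $\frac45|U'|-1\ge\beta_Q/10$, and the cost is at most $Z_Q$. Lemma 7 gives the claim with $j\ge\beta_Q/20$.

*Step 4: trim.* Use this $j$, which is at most $k$ because each closing uses a unit of slack. Each shortest path of a closing visits $Q$ at most once. So $(r_1-r)|_Q$ has total variation at most $2j$, and (5) becomes
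$$\|r_1|_Q+w|_Q+h\|=\eta_Q$$
for a vector $h$ with $|h|(Q)\le404j$.

Each point of $I$ is within $2\ell(Q)/(Lj)$ of a mark. In the collapsed space, $r_1|_Q$ is therefore within $\eta_Q+2|h|(I)\ell(Q)/(Lj)$ of an integer vector. The pieces of $P$ connect that space, so Theorem 4.2 gives
$$|g|\le\frac{\ell(P)}{8M}+C_R\eta_Q+\frac{2C_R\,|h|(I)\,\ell(Q)}{Lj}.$$

The vector $y'$ creates new slack of total mass $j\ge1$ in $Q$. We have $s_1\ge-\theta_1\delta_{v_0}$, and this deficit can be sent to the new slack at cost at most $\theta_1\ell(Q)$. The potential thus changes by at most
$$\ell(Q\setminus H)-\ell(P)+M\big(\zeta_Q+|g|+\theta_1\ell(Q)\big).$$

Over the $9L$ groups, the lengths $\ell(P)$ sum to $\ell(Q)$, and the sets $I$ are disjoint. By Appendix A, the three error terms proportional to length each sum to at most $\ell(Q)/8$. So some trim changes the potential by at most
$$\ell(Q\setminus H)-\frac{\ell(Q)}{18L}+M\big(\zeta_Q+C_R\eta_Q\big). \tag{7}$$

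*Step 5: averaging.* Sum (6) or (7) over the at most $N$ components. The total is at most
$$2A\ell(H)-\frac{\ell(H)}{18L}+C\eta=-\frac{\ell(H)}{36L}+C\eta.$$
For large $C_2$, this is at most $-\ell(H)/(72L)$. ∎

### B.6 Proof of Theorem 5.3

To adjust $z$, take an optimal flow in $V/H$ supported on a forest. Remove the integer parts of its weights, and change $z$ by the corresponding divergence. Place the count of each component at a single vertex. The cost does not increase, and $\sum|z_v|\le\mu(V)+s(V)+2N=k+2N$.

If $\ell(H)>C_2(\Phi_H(z)+\Phi^*)$, then $\Psi\le C\ell(H)$, and Theorem 5.2 applies. If this fails but $\Phi_H(z)>C_1\Phi^*$, then $\Psi\le C\Phi_H(z)$, and Theorem 5.1 applies. In both cases some move gains at least $c_0\Psi/(k+N)$, for an absolute $c_0>0$. At termination, therefore, $\Psi\le C\Phi^*$. The output satisfies
$$\Phi(z+y)\le|\sigma|+\|r-y\|\le\Phi_H(z)+\ell(H)\le\Psi.$$

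There are $O(kN^2)+N^{O(1/\varepsilon_1)}$ moves, each computable in polynomial time. All values of $\Psi$ are rationals with a common denominator of polynomial bit length. So the number of iterations is polynomial. ∎

### B.7 Proof of Theorem 3.1

Put $\mu=\xi/\omega$. A *solution* is a list of at most $B$ centers at data points, with repetitions allowed, together with a fractional assignment of $\mu$ in which every load is at most one. Let $T^*$ be the least $d^p$-cost of a solution. Moving each atom of a competitor to its nearest data point shows that
$$T^*\le2^p\omega^{-1}W_p^p(\xi,\nu)\quad\text{for all }\nu\in\Delta_{B,\omega}. \tag{8}$$

If $\sum_x\lceil\mu(\{x\})\rceil\le B$, a solution of cost zero is immediate, and we go to Step 6. Otherwise $T^*>0$, and one of polynomially many powers of two satisfies $T^*\le\Theta\le2T^*$.

*Step 1: choice of $m$.* A *merge* moves the whole load of one center to another, and is allowed when the two loads sum to at most one. Starting from an optimal solution, repeatedly make the cheapest merge. Let $c_1,c_2,\dots$ be the cost increments, with the value $\infty$ when no merge is allowed.

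Let $m$ be the first index with $c_1+\dots+c_m>\Theta$, and put $f=\Theta/m$. Some $i\le m$ has $c_i>f$. So there are two solutions of cost at most $2\Theta$:

- Solution I admits no merge with increment at most $f$.
- Solution II has at most $B-m+1$ centers.

We analyze the run with these values of $\Theta$ and $m$.

*Step 2: a separated support.* Adapting the radii of Mettu & Plaxton (2003), define
$$\varrho(x)=\min\{t\ge0:\ \mu(\mathbb B(x,t))\ge\min(\tfrac12,\,f/t^p)\}.$$
This function is 1-Lipschitz. Put $\chi=1/1200$. For each data point $x$, let $D_x=\mathbb B(x,\chi\varrho(x))$, and let $\hat x$ be the data point of $D_x$ that minimizes $\int_{D_x}d(\cdot,\hat x)^p\,d\mu$.

Scan the points by decreasing $\mu(D_x)$. Add $\hat x$ to $V$ unless $V$ already has a point within $\chi\varrho(\hat x)$ of it. Then, for all data points $x$ and distinct $v,v'\in V$,
$$d(x,V)\le3\chi\varrho(x),\qquad d(v,v')\ge\chi\varrho(v)/2. \tag{9}$$
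We claim that
$$\int d(x,V)^p\,d\mu\le C\Theta. \tag{10}$$

Let a center $o$ of Solution I have load $b_o$ and cost $c_o$. Call it *sharp* if $c_o<\frac12b_o(\chi\varrho(o)/4)^p$. The mass assigned to the other centers has $\int\varrho^p\le C\Theta$, by the Lipschitz property. By (9), it contributes at most $C\Theta$ to (10).

Distinct sharp centers satisfy $d(o,o')>\varrho(o)/12$. Suppose not, and write $\varrho=\varrho(o)$. By Markov's inequality, half of each load lies in $\mathbb B(o,\varrho/2)$. The definition of $\varrho$ then gives
$$b_o+b_{o'}<\min(1,\,2^{p+1}f/\varrho^p).$$
So merging $o'$ into $o$ is allowed. By Minkowski's inequality it costs at most $b_{o'}(\varrho/4)^p\le f$, a contradiction.

The balls $E_o=\mathbb B(o,\varrho(o)/100)$ around sharp centers are therefore disjoint. A point $x\in E_o$ is closer to $o$ than to any other sharp center, and $d(x,o)\le\varrho(x)$. Separating the mass assigned to sharp centers from the rest gives
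$$\sum_{o\text{ sharp}}\int_{E_o}d(x,o)^p\,d\mu\le C\Theta.$$

For sharp $o$, we have $\mu(D_o)\ge b_o/2$. By the scanning rule, there is $x$ with $\hat x\in V$, $\mu(D_x)\ge b_o/2$ and $d(\hat x,o)\le3\chi\varrho(o)$. This implies $D_x\subseteq E_o$. Comparing $\hat x$ with the data point of $D_x$ nearest to $o$ gives
$$\tfrac12b_o\,d(o,V)^p\le\mu(D_x)\,d(\hat x,o)^p\le3^p\int_{E_o}d(\cdot,o)^p\,d\mu.$$
Summing over sharp centers proves (10).

*Step 3: the signed problem.* Move $\mu$ to its nearest points of $V$, and call the result $\mu'$. Equip $V$ with the shortest-path metric for the edge lengths $d^p$. Moving the centers of Solution II to their nearest points of $V$ shows that (1), with $k=B-m+1$, has value at most $C\Theta$.

Theorem 5.3 gives an integer vector $z$, a measure $\tilde\mu\ge\mu'$ of mass $k$, and a flow $g$ with $\partial g=\tilde\mu-z$ and $d^p$-cost at most $C\Theta$. All distances below refer to $d$.

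*Step 4: repair.* Let $\tilde\varrho(v)$ be the least radius of a ball about $v$ with $\tilde\mu$-mass at least $\frac12$. Fix a large constant $L_p$, and call $v\in V$ *depleted* if $\tilde\varrho(v)>L_p\varrho(v)$.

Scan the depleted vertices by increasing $\varrho$. Select $v$ unless a selected vertex lies within $L_p\varrho(v)$ of it. The balls $\mathbb B(v,L_p\varrho(v)/2)$ around the selected vertices are disjoint.

Fix a selected $v$, and write $\varrho=\varrho(v)$. Every vertex $v'$ of its ball has $\varrho(v')\ge\varrho/2$. Otherwise $v'$ would be depleted and scanned earlier, and $v$ would not have been selected. By (9), every arc touching the ball has length at least $\chi\varrho/4$.

The mass of $\mathbb B(v,\varrho)$ was moved into $\mathbb B(v,2\varrho)$. Since $v$ is depleted, $\varrho>0$, and
$$f/\varrho^p\le\tilde\mu(\mathbb B(v,t))<\tfrac12\qquad\text{for }2\varrho\le t\le L_p\varrho/2.$$
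As $z$ is integer, arcs of total weight at least $f/\varrho^p$ cross the boundary of each of these balls. Integrating over $t$, the arcs touching $\mathbb B(v,L_p\varrho/2)$ have $d^p$-cost at least
$$(L_p/2-2)(\chi/4)^{p-1}f.$$

Each arc touches at most two selected balls. The total cost is at most $C\Theta=Cmf$, where $C$ does not depend on $L_p$. For large $L_p$, fewer than $m$ vertices are therefore selected.

Add one unit to both $\tilde\mu$ and $z$ at each selected vertex. The total mass is now at most $B$, and the updated radii satisfy $\tilde\varrho\le L_p\varrho$. By (9), $\tilde\varrho(v)$ is at most $C$ times the length of any arc at $v$.

*Step 5: an assignment.* We filter as in Charikar et al. (2002). Scan $V$ by increasing $\tilde\varrho$, and make $v$ a *hub* unless a hub lies within $4\tilde\varrho(v)$ of it. Move every vertex to its nearest hub. Each hub receives its whole ball of radius $\tilde\varrho$, and so has mass at least $\frac12$.

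Each arc of $g$ stretches by at most a constant factor. If $\tilde\varrho(v)>0$, then $\tilde\mu_v<\frac12$, so the arcs at $v$ have total weight at least $\tilde\mu_v$. Moving $\tilde\mu$ to the hubs therefore costs at most $C\Theta$.

Lemma 8 now transports the hub measure to a nonnegative integer vector of total at most $B$, at cost at most $C\Theta$. Restrict these transports to $\mu'\le\tilde\mu$, and compose them with the move in (10). This gives a solution of cost at most $C\Theta$. Let $\nu$ be $\omega$ times its load measure. By (8),
$$W_p(\xi,\nu)\le C\inf_{\nu'\in\Delta_{B,\omega}}W_p(\xi,\nu').$$

*Step 6: distinct candidates.* This step follows the passage from soft to hard capacities in Li (2017). Transport the at most $B$ atoms of $\nu$ to $\mathcal Y$ at least $d^p$-cost, with capacity $\omega$ at each candidate. Take an extreme optimal plan, and let $\hat\nu$ be its second marginal.

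The support of the plan is a forest, and each tree has at most one candidate that is used but not full. A tree containing $a$ atoms carries mass at most $a\omega$, so it uses at most $a$ candidates. Hence $\hat\nu\in\Delta_{B,\omega}(\mathcal Y)$.

Every $\nu'\in\Delta_{B,\omega}(\mathcal Y)$ is a feasible second marginal. So
$$W_p(\xi,\hat\nu)\le W_p(\xi,\nu)+W_p(\nu,\nu')\le2W_p(\xi,\nu)+W_p(\xi,\nu'),$$
which proves the first assertion. If $\mathcal Y$ is the dataset, then $\xi$ itself is a feasible marginal, because $\omega\ge1/B\ge1/n$. In that case $W_p(\xi,\hat\nu)\le2W_p(\xi,\nu)$, which proves the second. ∎

### B.8 Proof of Corollary 3.2

For (a), take $\omega=u/n$, where $u\le n$ is the integer capacity. Once the centers are fixed, an optimal fractional assignment can be chosen integral.

For (b), take $\omega=1/B$ and let $\mathcal Y$ be the dataset.

For (c), the entropic plan minimizes the transport cost plus $\lambda^{-1}$ times the mutual information. The mutual information of any plan lies in $[0,\log B]$. Hence $W_p^p\le S_\lambda\le W_p^p+\lambda^{-1}\log B$, and the claim follows from (b). ∎
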